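# Turning noisy observations of dense Ising models into noiseless samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Most methods for discrete Markov networks assume noiseless data. We ask whether noisy observations can be converted into such data, so that every existing method can be used unchanged. We consider dense Ising models on $d$ spins without an external field, observed through independent noise with known means bounded away from $1/2$.

Suppose that the interaction matrix has bounded operator norm and that the local fields have light tails. We show that $(m+d^2)^{1+o(1)}$ noisy observations can then be converted into $m$ independent noiseless ones, with vanishing total variation error. This covers the Sherrington-Kirkpatrick model at every fixed temperature. The exponent is optimal over the class when $m\ge d^2$.

For the Sherrington-Kirkpatrick model at inverse temperature $0<\beta<1$, we also determine the cost of a single noiseless observation up to logarithmic factors: $d\log^9d$ noisy ones suffice, and under flip noise $o(d/\log^2d)$ do not. The proof shows that in this phase the off-diagonal part of the inverse covariance matrix equals minus the interaction matrix, up to Frobenius error of order $d^{-1/2}$. The conversions are not claimed to run in polynomial time in general.

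**Keywords:** Markov networks, noisy data, Sherrington-Kirkpatrick model, comparison of experiments

# Chapter 1. Introduction

Markov networks describe a joint distribution through its direct interactions, and many methods exist for learning them from discrete data. Observation noise is a basic obstacle to these methods, since the noisy variables usually have a different dependence structure from the noiseless ones.

Heikkilä [15] studied this problem for the quasi-pseudolikelihood, an extension of the marginal pseudo-likelihood [22] to noisy data. He proved that one version is inconsistent, and found both tested versions to perform poorly on the dense, weakly coupled Sherrington-Kirkpatrick (S-K) model. He asked for a discretization that preserves the dependence structure, after which any consistent method for discrete data could be applied.

We construct such a discretization for dense models, assuming known noise means and no external field. It is randomized and acts on the whole dataset, and it preserves the entire distribution up to a vanishing error. Under an operator norm bound and a tail condition, it produces $m$ noiseless observations from $(m+d^2)^{1+o(1)}$ noisy ones. Neither sparsity nor fast mixing is assumed. In the high-temperature phase of the S-K model, one noiseless observation costs $d$ noisy ones under flip noise, up to logarithmic factors. In comparison, learning a dense Ising model in total variation takes order $d^2$ noiseless observations in the worst case [11].

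The closest work on noisy data is by Goel, Kane & Klivans [14]. They learn Ising models under known flip noise with a sample size exponential in the $\ell_1$ width, which is of order $\sqrt d$ for the S-K model. Chandrasekaran & Klivans [9] learn the S-K model at low temperature from noiseless data. Some knowledge of the noise is necessary, since even trees are otherwise not identifiable [17].

In the language of Le Cam [19], we bound a deficiency between experiments. Related transformations include sampling correctors [8], sample amplification [2], and reductions between location models [20]. These do not give dimension-explicit results for dense Ising models, and as far as we know the theorems below are new.

Chapter 2 defines the models. Chapter 3 states the results and explains the construction, and Chapter 4 concludes. The proofs are in Appendices A and B.

# Chapter 2. Noisy Ising models

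## 2.1 Basic definitions and notations

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_F$ for the Frobenius norm. Distances between distributions are total variation distances. Throughout, $d\ge2$.

**Definition 2.1.1** (Ising model). For a symmetric matrix $J$ with zero diagonal, let
$$p_J(x)\propto\exp(x^TJx/2),\qquad x\in\{-1,1\}^d.$$
The local fields are $h=Jx$, and the covariance matrix is $C=\mathrm E\,xx^T$.

Adding a diagonal matrix to $J$ would not change $p_J$.

**Definition 2.1.2** (Model class). For $B\ge1$, the class $\mathcal J_d(B)$ consists of those $J$ for which
$$\|J\|\le B,\qquad \mathrm E_{p_J}\exp(h_j^2/B^2)\le d^2\quad\text{for all }j.$$

The class contains every model with $\max_j\sum_i|J_{ji}|\le B$, whatever its degrees and however weak its edges.

**Definition 2.1.3** (S-K model). At inverse temperature $\beta>0$, the entries $J_{ij}$, $i<j$, are independent $N(0,\beta^2/d)$ variables.

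For every fixed $\beta$, the S-K matrix belongs to $\mathcal J_d(3\beta+1)$ with probability tending to one. The norm bound is standard. For the fields we use a cavity argument (compare [9]). Let $\langle\cdot\rangle_0$ be the Gibbs average with spin $j$ removed. Then
$$\mathrm E_{p_J}e^{h_j^2/B^2}\le\langle e^{h_j^2/B^2}\cosh h_j\rangle_0.$$
The right side has bounded expectation over row $j$. Markov's inequality and a union bound finish the argument.

## 2.2 Noise and conversions

As in [15], we observe
$$Y_j=|(1+x_j)/2-\epsilon_j|,$$
where the $\epsilon_j\in[0,1]$ are independent of each other and of $x$. We assume that the means $\xi_j=\mathrm E\epsilon_j\le\xi<1/2$ are known. The noise distributions are otherwise unknown. *Flip noise* is the case $\epsilon_j\sim\mathrm{Bernoulli}(\xi)$ with $\xi>0$.

Put $y_j=(2Y_j-1)/(1-2\xi_j)$ and $\kappa=1/(1-2\xi)$. Given $x$, the $y_j$ are independent and satisfy
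$$\mathrm E[y_j\mid x]=x_j,\qquad |y_j|\le\kappa. \tag{2.1}$$

**Definition 2.2.1** (Conversion). An *$(n,m)$-conversion* is a randomized map, not depending on $J$, from $n$ independent noisy observations to $m$ spin configurations. Its *error* at $J$ is the distance between $p_J^{\otimes m}$ and the unconditional law of its output.

# Chapter 3. Conversion problem

## 3.1 Main results

**Theorem 3.1.1** (All temperatures). *Fix $B\ge1$, $\xi<1/2$ and $\gamma\in(0,1)$, and put $N=m+d^2$. For all sufficiently large $N$, there is a $(\lceil N^{1+\gamma}\rceil,m)$-conversion whose error is at most $N^{-\gamma/4}$ at every $J\in\mathcal J_d(B)$.*

Any estimator, test or confidence set for $m$ noiseless observations can be applied to the output. Its success probability changes by at most $N^{-\gamma/4}$. In particular, a consistent structure learning method for the class remains consistent in probability under noise.

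The exponent cannot be improved when $m\ge d^2$. To see this, take two models with one edge, of correlation $\pm\theta$, where $\theta=1/(3\sqrt m)$. Their Hellinger affinity is $\sqrt{1-\theta^2}$. The laws of $m$ noiseless observations are therefore more than $0.05$ apart, while those of $n$ noisy ones are at most $\theta\sqrt n$ apart. Error at most $0.01$ forces $n\ge m/125$.

At the other end, a few observations can be converted long before the sample size reaches the number of parameters.

**Theorem 3.1.2** (Threshold in the S-K model). *Fix $0<\beta<1$, $\xi<1/2$ and $m\ge1$, and let $d\to\infty$.*

*(a) There are $(\lceil d\log^9d\rceil,m)$-conversions whose error tends to $0$ in probability over $J$.*

*(b) Under flip noise, if $n=o(d/\log^2d)$, the error of every sequence of $(n,m)$-conversions tends to $1$ in probability over $J$.*

Part (a) depends on the following estimate.

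**Theorem 3.1.3** (Inverse covariance). *In the S-K model with fixed $0<\beta<1$, let $D$ be diagonal with $D_{jj}=1+(CJ)_{jj}$. Then*
$$\|C^{-1}-D+J\|_F=O_P(d^{-1/2}).$$

This is a quantitative form of the linear response approximation [16]. With $(1+\beta^2)I$ in place of $D$, the result of El Alaoui & Gaitonde [12] gives Frobenius error of order one, and Brennecke & al. [7] prove convergence in operator norm. Neither is accurate enough for our argument. The theorem also suggests why the Graphical lasso, which estimates an inverse covariance matrix, did well in the S-K experiments of [15].

## 3.2 Derivation of the conversion

Suppose that a pilot estimate gives $J=J_0+\Delta$ with $\|\Delta\|$ small. Put $A=\delta I+\Delta\succ0$ and draw $W\sim N(Ax,A)$. This is the Hubbard-Stratonovich transformation, used for the S-K model in [3]. The conditional law of $x$ given $W$ is proportional to
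$$\exp(x^TJ_0x/2+W\cdot x),$$
which does not involve $\Delta$. A draw from this known distribution has marginal law exactly $p_J$.

We must generate $W$ knowing neither $x$ nor $\Delta$. A noisy observation can replace $x$ when $\delta$ is small. To replace $\Delta$, we construct a device that multiplies vectors by $\Delta$ with Gaussian error of known covariance.

The main tool is Lemma A.3.1. It turns observations from an unknown distribution into a Gaussian vector with the same mean. For Theorem 3.1.1 we apply it to estimating equations for the rows of $J$. For Theorem 3.1.2 we apply it to products with $C$ and use Theorem 3.1.3.

The lemma combines the Poisson estimator of an exponential [4] with nearly positive signed kernels, as in [20]. Adding noise to fix a covariance is a device from average-case reductions [6]. Our estimating function is a bounded variant of interaction screening [24], corrected for noise as in [14]. The variance calculation in Lemma A.3.4 is in the spirit of [10].

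## 3.3 Computational complexity

With real arithmetic, every step takes polynomial time except possibly the last draw. That draw is from a known Ising model with external fields, whose interaction matrix is within $o(1)$ of $J$ in operator norm. Glauber dynamics performs it in polynomial time if the spectrum of $J$ lies in an interval of fixed length less than one [13]. This includes the S-K model with $\beta<1/4$.

# Chapter 4. Conclusions

For the class $\mathcal J_d(B)$ with known noise means, the discretization requested in [15] exists. Once a task needs at least $d^2$ observations, noise increases its sample size by at most a subpolynomial factor. For a bounded number of S-K observations with $\beta<1$, the cost under flip noise is $d$ up to logarithmic factors.

We have not determined the optimal cost for intermediate $m$, or the cost of one observation when $\beta\ge1$. It also remains open whether conversion is possible in polynomial time at low temperature.

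# Appendix A. Conversion at all temperatures

We first give a criterion that reduces conversion to noisy matrix multiplication. We then prove six lemmas and use them to check the criterion.

## A.1 Notations and definitions

Put $N=m+d^2$ and $\ell=\log N$, and take $N$ large. The positive constants $K,c$ may change from line to line and depend only on the fixed parameters. Each $G$ is a fresh standard Gaussian vector, and $\varphi_\sigma$ is the $N(0,\sigma^2)$ density.

We use the matrix Bernstein and Chernoff inequalities [23]. In particular, independent vectors $v_i\in\mathbb R^k$ with $|v_i|\le R$ satisfy
$$P\Big(\Big\|\sum_i v_iv_i^T\Big\|\ge t\Big)\le k\,2^{-t/R^2}\quad\text{for }t\ge6\Big\|\sum_i\mathrm Ev_iv_i^T\Big\|. \tag{A.1}$$

A Gaussian vector with known covariance $\Gamma\preceq\tau^2I$ can be *completed* to covariance $\tau^2I$ by adding $N(0,\tau^2I-\Gamma)$. If this is done conditionally on other data, the completed noise is independent of those data.

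The total variation errors of successive steps add. Each step may therefore be analysed with its ideal input distribution.

## A.2 Conversion criterion

A *multiplier* for $\Delta$ is a device that returns $\Delta z+\ell^{-2}G$ on input $z$.

**Theorem A.2.1** (Conversion criterion). *Let $f(t)=t$ or $f(t)=t/(1+t)$. Suppose that, off the diagonal,*
$$J=J_0+Tf(\Delta)T,$$
*where all matrices are symmetric, $J_0$ and $T$ are known, $\|T\|\le K$, and $\|\Delta\|\le\ell^{-2}$.*

*Using one noisy observation of $x$ and $O(\ell)$ calls to a multiplier, one can simulate, within $N^{-3}$ for every $x$, one step from $x$ of a Markov kernel that leaves $p_J$ invariant.*

*The ideal inputs to the multiplier have the form $Mx+\Gamma^{1/2}G$. Here $\Gamma\preceq K\ell I$, and $M=0$ or $M=(\Delta/\rho)^iT$ with $i\ge0$ and $\rho\asymp1/\ell$.*

*Proof.* The signed density
$$z\mapsto\sum_{s=\pm1}\frac{1+sy_j}{2}\varphi_{\sigma_0}(z-s)$$
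has conditional mean $\varphi_{\sigma_0}(z-x_j)$ by (2.1). It is non-negative for $|z|\le\sigma_0^2/\kappa$, so its negative mass is at most $Ke^{-c\sigma_0^2}$. Take $\sigma_0^2$ to be a large multiple of $\ell$, and sample each coordinate from the normalized positive part. Multiplying by $T$ and completing gives, within $N^{-4}$,
$$Z=Tx+\sigma G,\qquad\sigma^2\asymp\ell.$$

Set
$$\delta=\frac1{4\sigma^2},\quad\rho=\frac\delta{100},\quad\bar\Delta=\frac\Delta\rho,\quad\tau=\frac{\ell^{-2}}\rho,\quad q=\lceil10\ell\rceil.$$
Then $\|\bar\Delta\|\le1/2$ and $q\tau^2\le1$.

From any $z_0$, the multiplier produces $z_i=\bar\Delta z_{i-1}+\tau G$ for $i\le q$. For a polynomial $a=\sum_{i\le q}a_it^i$, conditionally on $z_0$,
$$\sum_ia_iz_i\sim N\big(a(\bar\Delta)z_0,\Gamma_a(\bar\Delta)\big),\qquad\Gamma_a=\tau^2\sum_{i=1}^q\Big(\sum_{k\ge i}a_kt^{k-i}\Big)^2. \tag{A.2}$$
Let $\|a\|_1=\sum_i|a_i|$. The polynomial $\Gamma_a$ does not depend on $a_0$, and
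$$\|\Gamma_a-\Gamma_{a'}\|_1\le\|a-a'\|_1\|a+a'\|_1.$$

Now let $a$ be the Taylor polynomial of degree $q$ of $\delta+f(\rho t)$. Since $\|a-\delta\|_1\le\delta/50$, we can write
$$a-\sigma^2a^2-\Gamma_a=\tfrac34\delta(1+s),\qquad\|s\|_1\le\tfrac14.$$
The map $b\mapsto(s-b^2-\Gamma_b)/2$, truncated at degree $q$, is a contraction of the ball $\|b\|_1\le1/4$. Its fixed point satisfies $(1+b)^2+\Gamma_b=1+s$, apart from terms of degree above $q$ with bounded coefficient sum.

Apply (A.2) to $a$ with $z_0=Z$. Independently apply it to $1+b$ with $z_0=G$, and multiply that result by $\sqrt{3\delta/4}$. Given $x$, the sum $W$ of the two results is Gaussian, with mean $a(\bar\Delta)Tx$ and covariance within $K2^{-q}$ of $a(\bar\Delta)$. Its law is thus within $K\sqrt d\,2^{-q}/\delta\le N^{-4}$ of
$$N(ATx,A),\qquad A=\delta I+f(\Delta)\succeq\delta I/2.$$

If $x\sim p_J$ and $W\mid x\sim N(ATx,A)$, then
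$$P(x\mid W)\propto\exp\big(x^T(J_0-\delta T^2)x/2+W^TTx\big).$$
This distribution is known. Drawing from it completes a Gibbs step, which preserves $p_J$. □

## A.3 Lemmas

**Lemma A.3.1** (Gaussian vector with the same mean). *Let $V_1,\dots,V_{2n}$ be iid in $\mathbb R^k$, with $|V|\le R$ and $\mathrm EVV^T\preceq\sigma^2I$. Suppose that $\Lambda\ge\max(1,\log(nk))$ and*
$$\tau^2\ge100\Big(\frac{\Lambda\sigma^2}n+\frac{\Lambda^2R^2}{n^2}\Big).$$
*There is a randomized map, depending only on $n,k,\Lambda,\tau$, whose output is within $Ke^{-\Lambda}+e^{-n/3}$ of $N(\mathrm EV,\tau^2I)$.*

*Proof.* Let $T_1,T_2,\dots$ be a rate-one Poisson process, with $\nu$ points in $[0,n]$. Since $P(\nu>2n)\le e^{-n/3}$, we may assume an unlimited supply of observations. Put
$$\zeta_i=\frac{V_i}{n\tau},\qquad\mu=\mathrm E\zeta_i,\qquad L^2=4\Lambda,\qquad S_t=L^2\sum_{T_i\le t}\zeta_i\zeta_i^T.$$
Let $t_*$ be the first time that $\|S_t\|>1/2$. Each jump has norm at most $1/(25\Lambda)$, so $S_{t_*}\preceq I$. By (A.1), the event $\{t_*\le n,\ \nu\le2n\}$ has probability at most $e^{-\Lambda}$.

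The signed density $\pi(s)=(1+s/L^2)\varphi_L(s)$ has Fourier transform $(1+\mathrm i\theta)e^{-L^2\theta^2/2}$. Its negative mass $\varepsilon$ is at most $e^{-2\Lambda}$.

For $t\le t_*\wedge n$, let $\Pi_t$ be the signed law of
$$\sum_{T_i\le t}s_i\zeta_i+(I-S_t)^{1/2}G+(n-t)\mu,$$
where the $s_i$ are integrated against independent copies of $\pi$. Its Fourier transform is
$$e^{-|\theta|^2/2}\,e^{\mathrm i(n-t)\theta\cdot\mu}\prod_{T_i\le t}(1+\mathrm i\theta\cdot\zeta_i).$$
For each $\theta$ this expression is a martingale in $t$. Optional stopping gives
$$\mathrm E\,\Pi_{t_*\wedge n}=N(n\mu,I).$$

If $t_*>n$ and $\nu\le2n$, output $\sum_{i\le\nu}s_i\zeta_i+(I-S_n)^{1/2}G$, with the $s_i$ drawn from the normalized positive part of $\pi$. Otherwise output zero. This rule does not use $\mu$.

Replacing $\pi$ by its normalized positive part changes $\Pi_{t_*\wedge n}$ by at most $(1+2\varepsilon)^\nu-1$ in total mass norm. The expectation of this bound is $e^{2n\varepsilon}-1\le Ke^{-\Lambda}$. After the replacement, $\Pi_{t_*\wedge n}$ is a probability measure. It equals the conditional output law except on an event of probability at most $e^{-\Lambda}+e^{-n/3}$. Multiplying the output by $\tau$ proves the lemma. □

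**Lemma A.3.2** (Views). *One noisy observation yields vectors $y^0,\dots,y^3\in\{\pm4\kappa\}^d$, each with conditional mean $x$, whose entries are all independent given $x$.*

*Proof.* For $b\in\{\pm1\}^4$, let $P_\pm(b)=\prod_i(1\pm b_i/(4\kappa))/2$. Then
$$\frac{|P_+-P_-|}{P_++P_-}\le\tanh\Big(4\operatorname{artanh}\frac1{4\kappa}\Big)\le\frac1\kappa.$$
Hence $\frac{1+y_j}2P_++\frac{1-y_j}2P_-$ is a probability distribution, with conditional mean $P_{x_j}$. Draw $b$ from it and put $y^i_j=4\kappa b_i$. □

In the rest of this appendix $J\in\mathcal J_d(B)$. We write $X\lesssim Y$ if, for all fixed $\eta,p>0$ and all large $N$,
$$P(|X|>N^\eta Y)\le N^{-p},$$
uniformly over the class and over indices. For example, $e^{|h_j|}\lesssim1$ by Definition 2.1.2.

We call quantities of order $N^{-p}$ for every $p$ *negligible*. All variables below have polynomially bounded moments, so truncating on a negligible event changes expectations negligibly. We truncate in this way when applying concentration inequalities or Lemma A.3.1. By Markov's inequality, bounds of this type also hold conditionally on earlier data, outside a negligible event.

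Put $L=\ell^{1/4}$ and define
$$\chi=\operatorname{sech}*\,\varphi_L,\qquad\psi(s,t)=se^{-st}\chi(t),\qquad s=\pm1.$$
We have
$$e^{-L-|t|}\le\chi(t)\le4e^{L^2/2-|t|},\qquad|\chi(t+\mathrm iv)|\le e^{v^2/(2L^2)}\chi(t).$$
Cauchy's estimate with radius $L\sqrt k$ therefore bounds the derivatives in $t$:
$$|\psi^{(k)}|\le4e^{L^2/2}\sqrt{k!}\,(2/L)^k. \tag{A.3}$$

Write $\partial_iF=(F|_{x_i=1}-F|_{x_i=-1})/2$. Put $\psi_j=\psi(x_j,h_j)$ and $\omega_j=\chi(h_j)/\cosh h_j$. Then $\omega_j\le1$ and $1/\omega_j\lesssim1$. Conditioning on $x_{-j}$ gives
$$\mathrm E[\psi_jF]=\mathrm E[\omega_j\partial_jF]. \tag{A.4}$$

For a vector $a$ with $j$th entry zero, let $r_j^{(i)}(a)$ be the multilinear extension of $x\mapsto\psi^{(i)}(x_j,a\cdot x)$, evaluated at $y^0$. Its conditional mean is $\psi^{(i)}(x_j,a\cdot x)$. Write $r_j=r_j^{(0)}$.

**Lemma A.3.3.** *For $|a|\le2B$ and $i\le2$, every fixed conditional moment of $r_j^{(i)}(a)$ given $x$ is $\lesssim1$. If the rows $a_j$ form a matrix with zero diagonal and norm at most $2B$, then*
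$$\big\|\operatorname{Cov}\big((r_j(a_j))_j\mid x\big)\big\|\lesssim1.$$

*Proof.* First take $F(x)=\psi^{(i)}(s,t_0+a\cdot x)$ with $s,t_0$ fixed. Its extension equals
$$\sum_S\partial_SF(x)\prod_{l\in S}(y^0_l-x_l),\qquad|\partial_SF|\le\sup|\psi^{(i+|S|)}|\prod_{l\in S}|a_l|.$$
A bounded centred variable is dominated in convex order by a multiple of a random sign. The two-point hypercontractive inequality and its tensorization [21] thus bound the squared conditional $L^p$ norm by
$$Ke^{L^2}\sum_k\frac{(k+i)!}{k!}\Big(\frac{Kp|a|^2}{L^2}\Big)^k\lesssim1.$$
Allowing $s$, $t_0$ and an overall sign to depend on two further coordinates costs a constant factor. This proves the first claim.

For $l\ne j$, Taylor's formula gives
$$\partial_l\psi(x_j,a\cdot x)=a_l\psi'(x_j,a\cdot x)-2a_l^2x_l\int_0^1(1-t)\psi''(x_j,a\cdot x-2ta_lx_l)\,dt.$$
Hence $\partial r_j/\partial y^0_l=a_{jl}r_j^{(1)}+a_{jl}^2R_{jl}$ with $R_{jl}\lesssim1$. Also $\partial r_j/\partial y_j^0\lesssim1$. The matrix $(a_{jl}^2)$ has row and column sums at most $4B^2$, so the whole Jacobian has norm $\lesssim1$. The Efron-Stein inequality gives the second claim. □

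**Lemma A.3.4.** *Let $\phi_j=c_j+a_j\cdot x$ with $a_{jj}=0$. Then*
$$\mathrm E\Big(\sum_j\psi_j\phi_j\Big)^2\lesssim\sum_j\big(\mathrm E\phi_j^2+|a_j|^2\big). \tag{A.5}$$
*Moreover, $|u|^2\lesssim\mathrm E\tanh^2(u\cdot x)$ for $|u|\le2B$. In particular, $\|C^{-1}\|\lesssim1$.*

*Proof.* Let $F=\sum_j\psi_j\phi_j$, and let $A$ have rows $a_j$. By (A.4),
$$\mathrm EF^2=\sum_j\mathrm E[\omega_j\phi_j\partial_jF]\le(\mathrm E|\phi|^2)^{1/2}(\mathrm E|\nabla F|^2)^{1/2}.$$
For $i\ne j$ we have $\partial_i\psi_j-J_{ji}\psi'(x_j,h_j)\lesssim J_{ji}^2$. As above, the matrix $(\partial_i\psi_j)$ has norm $\lesssim1$.

If $x^{(i)}$ is $x$ with spin $i$ reversed, then
$$\partial_i(\psi_j\phi_j)=\phi_j\partial_i\psi_j+a_{ji}\psi_j(x^{(i)}).$$
Also $\sum_j|a_{ji}J_{ji}|\le B(\sum_ja_{ji}^2)^{1/2}$. It follows that
$$|\nabla F|^2\lesssim|\phi|^2+\|A\|_F^2+\sum_i\Big(\sum_ja_{ji}\psi_j\Big)^2.$$
This proves (A.5) when $A=0$. That case shows that the last sum has expectation $\lesssim\|A\|_F^2$, which proves the general case.

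Next let $F=\tanh(u\cdot x)$. We may assume $\mathrm EF^2\le1/2$. Since $u_j\partial_jF\ge cu_j^2(1-F^2)$, equations (A.4) and (A.5) give
$$|u|^2\lesssim\sum_ju_j\mathrm E[\omega_j\partial_jF]=\mathrm E\Big[F\sum_ju_j\psi_j\Big]\lesssim|u|(\mathrm EF^2)^{1/2}.\qquad\square$$

We now fix
$$\alpha=\gamma/4,\quad n_0=\lceil N^{1+3\alpha}\rceil,\quad p_1=N^{1+2\alpha},\quad p_2=N^{1+\alpha},\quad\lambda=\sqrt{d/n_0}.$$
Thus $d\lambda^2\le N^{-3\alpha}$. A *batch* consists of $n_0$ fresh observations.

Let $S$ be the average of $y^1(y^1)^T$ over a batch. By the matrix Chernoff inequalities, outside a negligible event it is within a factor two of $C+(16\kappa^2-1)I$. We condition on this, and let $S_j$ be $S$ without its $j$th row and column.

The *whitened coordinates* for row $j$ are
$$w=S_j^{-1/2}x_{-j},\qquad w^i=S_j^{-1/2}y^i_{-j}.$$
A row $a$ is represented by $S_j^{1/2}a$, so that $a\cdot x$ becomes $a\cdot w$. The vectors $w,w^i$ have norm at most $K\sqrt d$ and second moment matrix at most $2I$. Whitened norms of rows dominate their original norms. Suppressing $j$, put
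$$\Psi(a)=\mathrm E[\psi(x_j,a\cdot w)w],\qquad H=\mathrm E[\omega_jww^T].$$
Lemma A.3.4 gives $\|H^{-1}\|\lesssim1$.

At the true row, $\Psi$ vanishes and has derivative $-H$. If $u$ is the true row minus $a$, Taylor's formula and (A.3) give
$$|\Psi(a)-Hu|\lesssim(\mathrm E(u\cdot w)^4)^{1/2}. \tag{A.6}$$

**Lemma A.3.5** (Pilot). *From $O(\ell^2)$ batches one can compute, for every row, a vector $a$ and a matrix $\hat H$ such that, in whitened coordinates and for an independent $w$,*
$$|u|\lesssim\lambda,\qquad u\cdot w\lesssim\lambda,\qquad\|\hat H-H\|\lesssim\lambda.$$

*Proof.* We begin in the original coordinates. For $|a|\le B$ and $t=u\cdot x$,
$$u\cdot\Psi(a)=\mathrm E\Big[\frac{t\sinh t}{\cosh h_j}\chi(h_j-t)\Big]\ge\tfrac12\mathrm E\big[e^{-L-2|h_j|}\tanh^2t\big].$$
Since $t^2\le d|u|^2$, Lemma A.3.4 implies
$$|u|^2\lesssim\mathrm E\tanh^2t\lesssim u\cdot\Psi(a).$$
Thus $u\cdot\Psi(a)\ge\mu|u|^2$ throughout the class, for some $\mu=N^{-o(1)}$.

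Run the stochastic approximation
$$a_{k+1}=a_k+\frac{r_j(a_k)y^1_{-j}}{\mu k},$$
projecting onto $|a|\le B$ and using a fresh observation at each step. Let $M\lesssim d$ bound $\mathrm E|r_jy^1_{-j}|^2$. Expanding the squared error gives
$$\mathrm E[u_k\cdot\Psi(a_k)]\le\mu(k-1)\mathrm E|u_k|^2-\mu k\,\mathrm E|u_{k+1}|^2+\frac M{\mu k}.$$
Summing shows that a uniformly chosen iterate among the first $n_0$ has $\mathrm E[u\cdot\Psi(a)]\lesssim\lambda^2$.

With probability at least $3/4$, this iterate has $u\cdot\Psi(a)\le N^{o(1)}\lambda^2$. On this event $|u\cdot x|\le\sqrt d|u|\le1$, so $u^TCu\le2\mathrm E\tanh^2(u\cdot x)$. Its whitened error is therefore at most $N^{o(1)}\lambda$. Repeat $\lceil\ell^2\rceil$ times, and select the estimate with the smallest median whitened distance to the others. This gives $|u|\lesssim\lambda$.

We now work in whitened coordinates. Suppose that $u\cdot w\lesssim\varepsilon$, where $\lambda\le\varepsilon\le\sqrt d\lambda$. Initially we can take $\varepsilon=\sqrt d\lambda$. On two separate batches, form the averages $\hat H$ of $-r_j^{(1)}(a)w^1(w^2)^T$ and $\hat\Psi$ of $r_j(a)w^1$. Matrix Bernstein and (A.3) give $\|\hat H-H\|\lesssim\varepsilon$.

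Replace $a$ by $a+\hat H^{-1}\hat\Psi$. The new error is
$$\big(u-\hat H^{-1}\Psi(a)\big)-\hat H^{-1}\big(\hat\Psi-\Psi(a)\big).$$
By (A.6), the first term has norm $\lesssim\varepsilon\lambda$. By Bernstein's inequality, both the norm of the second term and its inner product with an independent $w$ are $\lesssim\lambda$. Thus $|u|\lesssim\lambda$ is preserved, and $\varepsilon$ improves to $\max(\lambda,\sqrt d\lambda\varepsilon)$.

After a bounded number of steps, $\varepsilon=\lambda$. One more batch gives the final $\hat H$. □

**Lemma A.3.6** (Gaussian observation of $J$). *Given the pilot, a bounded number of batches yields a matrix $\tilde J$ whose law is within $N^{-2\alpha}$ of the following: the off-diagonal rows are independent, and row $j$ is $N(J_j,(p_2S_j)^{-1})$.*

*Proof.* For each row, put $v=\hat H^{-1}\Psi(a)$. By (A.6), $|u-v|\lesssim\lambda^2$, and hence $(u-v)\cdot w\lesssim\lambda$ and $v\cdot w\lesssim\lambda$. A second use of (A.6) gives
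$$|u-v-\hat H^{-1}\Psi(a+v)|\lesssim\lambda^3.$$
Expanding $\Psi(a+v)$ to second order yields
$$|u-2v-v'|\lesssim\lambda^3,\qquad v'=\hat H^{-1}\mathrm E\Big[\Big(\psi'\,(v\cdot w)+\tfrac12\psi''\,(v\cdot w)^2\Big)w\Big], \tag{A.7}$$
where the derivatives are evaluated at $(x_j,a\cdot w)$. We construct Gaussian observations of $v$ and $v'$.

*The first-order term.* Stack the vectors $\hat H_j^{-1}r_jw_j^1$ over all rows to form $V$. Then $\mathrm EV=(v_j)_j$ and $|V|\lesssim d$.

The inner product of $V$ with a unit vector has the form $\sum_jr_j\,b_j\cdot y^1$, where $b_{jj}=0$ and $\sum_jb_j^TSb_j\lesssim1$. The pilot rows form a matrix within $o(1)$ of $J$ in Frobenius norm, so Lemma A.3.3 applies. It bounds the variance given $(x,y^1)$ by $N^{o(1)}\sum_j(b_j\cdot y^1)^2$.

Since $\sum_j(u_j\cdot w_j)^2\lesssim d\lambda^2\le1$, the conditional mean differs from $\sum_j\psi_j\,b_j\cdot y^1$ by a term with second moment $\lesssim1$. Finally, (A.5) gives
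$$\mathrm E\Big(\sum_j\psi_jb_j\cdot y^1\Big)^2\le\mathrm E\Big(\sum_j\psi_jb_j\cdot x\Big)^2+K\sum_i\mathrm E\Big(\sum_jb_{ji}\psi_j\Big)^2\lesssim1.$$
Hence $\|\mathrm EVV^T\|\lesssim1$. As $d^2\le n_0$, Lemma A.3.1 with $\Lambda=10\ell$ produces
$$(v_j)_j+p_1^{-1/2}G$$
with error $O(N^{-10})$. Produce two independent copies.

*The correction.* Give each row its own $n_1=\lfloor p_1/d\rfloor$ fresh observations. By (A.1), the matrix whose rows are their views $w_k^1,w_k^2$ has squared norm at most $Kn_1$, outside a negligible event. Multiply the first Gaussian copy of $v$ by this matrix and complete. We obtain
$$t_k^i=v\cdot w_k^i+\sqrt{K/d}\;G_k^i,\qquad i=1,2,$$
with all Gaussian errors independent of each other and of the observations. The vectors
$$V_k'=\hat H^{-1}\big(r^{(1)}_{j,k}t_k^1+\tfrac12r^{(2)}_{j,k}t_k^1t_k^2\big)w_k^3$$
are therefore iid within a row and independent between rows. Conditional independence of the views gives $\mathrm EV'=v'$.

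Since $t_k^i\lesssim d^{-1/2}$, we have $|V'|\lesssim1$ and $\|\mathrm EV'V'^T\|\lesssim1/d$. Moreover,
$$\frac1{dn_1}+\frac1{n_1^2}\le\frac K{p_1}.$$
Lemma A.3.1 thus gives $v'+(2p_2)^{-1/2}G$, independently for each row.

Add $a$ and twice the second copy of $v$, and complete the variance to $1/p_2$. By (A.7), the remaining bias changes the joint law by
$$\lesssim\sqrt{p_2d}\,\lambda^3\le d\lambda^2\le N^{-3\alpha}.$$
Undoing the whitening proves the lemma. □

## A.4 Proof of Theorem 3.1.1

Let $\hat J$ be the matrix of pilot rows in the original coordinates. Choose a symmetric $J_0$ minimizing $\|(J_0-\hat J)S^{1/2}\|_F$, and put $\Delta=J-J_0$. Since $J$ is itself symmetric,
$$\|\Delta\|\le\|\Delta S^{1/2}\|_F\le2\|(J-\hat J)S^{1/2}\|_F\lesssim\sqrt d\lambda.$$

Apply Theorem A.2.1, with $T=I$ and $f(t)=t$, to $m$ fresh observations in parallel. In each of its $O(\ell)$ rounds there are $m$ independent inputs $z_k=Mx_k+\Gamma^{1/2}G$. The last display shows that $MCM^T\preceq KS$. Also $|S^{-1/2}z_k|\lesssim\sqrt d$. By (A.1),
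$$\Big\|S^{-1/2}\sum_kz_kz_k^TS^{-1/2}\Big\|\lesssim m+d.$$

In each round, take a fresh $\tilde J$ from Lemma A.3.6 and compute $(\tilde J-J_0)z_k$ for all $k$. Given the inputs, these vectors are jointly Gaussian with means $\Delta z_k$. Their joint covariance is known and has norm $\lesssim(m+d)/p_2\le N^{-\alpha}$. Completing it to $\ell^{-4}I$ implements all $m$ multiplier calls.

The procedure uses $O(\ell^2n_0)\le N^{1+\gamma}$ observations. Its error is $O(\ell N^{-2\alpha})\le N^{-\gamma/4}$. □

# Appendix B. The Sherrington-Kirkpatrick threshold

We first prove the inverse covariance estimate, and then the two parts of Theorem 3.1.2.

## B.1 Notations and definitions

Fix $0<\beta<1$. Here $\mathrm E$ averages over $J$, and $\langle\cdot\rangle$ averages over independent replicas $x,x'\sim p_J$. Put
$$Q=x\cdot x',\qquad Z=2^{-d}\sum_xe^{x^TJx/2},\qquad\mathrm E_2X=\frac{\mathrm E[Z^2X]}{\mathrm EZ^2}.$$

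Under $\mathrm E_2\langle\cdot\rangle$, Gaussian integration shows that $(x,x')$ has weight proportional to $e^{\beta^2Q^2/(2d)}$. Given the replicas, the off-diagonal entries of $J$ have their original variances and means $\beta^2(x_ix_j+x_i'x_j')/d$.

Thus $Q$ is a high-temperature Curie-Weiss magnetization. For uniform spins and $0<t<1$, the mean of $e^{tQ^2/(2d)}$ is at most $(1-t)^{-1/2}$. It follows that
$$\mathrm EZ^2\le K(\mathrm EZ)^2,\qquad\mathrm E_2\langle e^{cQ^2/d}\rangle\le K. \tag{B.1}$$
By Lebowitz's inequality [18], fourth cumulants in a zero-field ferromagnet are non-positive. Hence
$$\mathrm E_2\langle Q^4\rangle\le3(\mathrm E_2\langle Q^2\rangle)^2. \tag{B.2}$$

Aizenman, Lebowitz & Ruelle [1] proved that $\log(Z/\mathrm EZ)$ converges in distribution to a Gaussian for $\beta<1$. Together with (B.1), this shows that $X\ge0$ and $\mathrm E_2X=O(a_d)$ imply $X=O_P(a_d)$ under the original law.

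Fix a spin $j$, and mark the system without it by a subscript $0$. This is an S-K model on $d-1$ spins at inverse temperature $b=\beta\sqrt{1-1/d}$. All estimates here are uniform on compact subintervals of $(0,1)$, so they apply to it as well. Write $h=h_j$. Since $Z=Z_0\langle\cosh h\rangle_0\ge Z_0$,
$$\mathrm E_2\big[X/\langle\cosh h\rangle_0^p\big]\le\mathrm E_{2,0}\mathrm E_{J_j}X\qquad(X\ge0,\ p\ge2). \tag{B.3}$$

Let $R=Q/(d-1)$ in the cavity system, and let $\|\cdot\|_4$ be the $L^4$ norm over row $j$. Suppose that
$$\phi(h)=\sum_{k\ge r}\phi_k\mathrm{He}_k(h/b),\qquad|\phi_k|\le K^{k+1}/k!,$$
where $\mathrm{He}_k$ are the Hermite polynomials. The identity $\mathrm E_{J_j}[\mathrm{He}_k(h/b)\mathrm{He}_k(h'/b)]=k!R^k$ and Gaussian hypercontractivity [21], applied term by term, give
$$\|\langle\phi\rangle_0\|_4^2\le K\langle|R|^r\rangle_0,\qquad\|\langle x\phi\rangle_0\|_4^2\le Kd\langle|R|^{r+1}\rangle_0. \tag{B.4}$$
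All functions below satisfy the coefficient bound, since $\phi_k=b^k\mathrm E\phi^{(k)}(h)/k!$.

## B.2 Inverse covariance

Let $U$ be the fourth cumulant tensor of $p_J$. The first part of the next proof follows the approach of [12], under the tilted law $\mathrm E_2$.

**Lemma B.2.1.** *We have $\mathrm E_2\|C\|^4\le K$ and $\mathrm E_2\|U\|_F^2\le Kd$.*

*Proof.* For a scalar $s$, put $\phi_s(h)=s\sinh h-h\cosh h$. Summing out spin $j$ shows that the off-diagonal part and the diagonal entry of column $j$ of $C(sI-J)-I$ are, respectively,
$$\frac{\langle x\phi_s\rangle_0}{\langle\cosh h\rangle_0},\qquad\frac{\langle\phi_s'\rangle_0}{\langle\cosh h\rangle_0}. \tag{B.5}$$

Take $s=1+b^2$, and call this matrix $F$. Then $\mathrm E\phi_s'(h)=0$, so the Hermite expansions of $\phi_s$ and $\phi_s'$ start at degrees three and two. Equations (B.1), (B.3) and (B.4) bound the tilted fourth moment of each column by $Kd^{-2}$. Thus
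$$\mathrm E_2\|F\|_F^4\le K.$$

Next we show that, for each $\varepsilon>0$, we have $\lambda_{\max}(J)\le2\beta+\varepsilon$ outside an event of exponentially small tilted probability. By (B.1), we may condition on replicas with $\beta(1+|Q|/d)\le1$. Let $P$ project onto their span. Restoring the Gaussian diagonal changes the expected top eigenvalue by $o(1)$. The Sudakov-Fernique inequality then bounds this expectation by
$$\mathrm E\max_{|v|=1}\Big\{\frac{2\beta\,G\cdot v}{\sqrt d}+\beta|Pv|^2\Big\}+o(1)\le2\beta+o(1).$$
Here we used $G\cdot v\le|PG|+|G|(1-|Pv|^2/2)$. Gaussian concentration gives the claimed probability.

Since $2\beta<1+\beta^2$, we have $\|C\|\le K(1+\|F\|_F)$ outside this event. On the event itself, $\|C\|\le d$. This proves the first assertion.

Expanding the cumulant gives
$$\|U\|_F^2=\langle Q^4\rangle-6\langle(x^TCx)^2\rangle+3\langle Q^2\rangle^2+6\operatorname{tr}C^4.$$
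Since $\langle x^TCx\rangle=\langle Q^2\rangle$, Jensen's inequality yields
$$\|U\|_F^2\le\langle Q^4\rangle-3\langle Q^2\rangle^2+6d\|C\|^4.$$
By (B.2) and Jensen's inequality again, the first two terms together have non-positive tilted expectation. □

*Proof of Theorem 3.1.3.* For odd $\phi$, define the error in Gaussian integration by parts,
$$\mathcal S(\phi)=\langle x\phi(h)\rangle_0-\langle\phi'(h)\rangle_0\langle xh\rangle_0.$$
We claim that
$$\mathrm E_{2,0}\mathrm E_{J_j}|\mathcal S(\phi)|^2\le Kd^{-2}\qquad\text{for }\phi=\sinh h\text{ and }\phi=h\cosh h. \tag{B.6}$$

The Hermite term of degree one contributes zero. The term of degree three contributes a bounded multiple of $U_0[\cdot,g,g,g]$, where $g=J_j/b\sim N(0,I/(d-1))$. Since $|x|$ is constant, the partial trace of $U_0$ is $-2C_0^2$. Wick's formula gives
$$\mathrm E_{J_j}|U_0[\cdot,g,g,g]|^2=\frac{6\|U_0\|_F^2+36\operatorname{tr}C_0^4}{(d-1)^3}.$$
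This has tilted expectation $O(d^{-2})$ by Lemma B.2.1.

For the terms of degree at least five, (B.4) bounds the second moment by
$$Kd\big(\langle R^6\rangle_0+\langle R^4\rangle_0\langle R^2\rangle_0\big)\le2Kd\langle R^6\rangle_0.$$
Together with (B.1), this proves (B.6).

Put $F'=C(D-J)-I$. Its diagonal vanishes by the definition of $D$. By (B.5), the rest of column $j$ equals
$$\frac{D_{jj}\mathcal S(\sinh h)-\mathcal S(h\cosh h)}{\langle\cosh h\rangle_0}.$$
Also $D_{jj}=1+b^2-F_{jj}$, so $\|D\|=O_P(1)$. Equations (B.3) and (B.6) now give $\|F'\|_F^2=O_P(1/d)$.

It follows that $C^{-1}=(D-J)(I+F')^{-1}$ has norm $O_P(1)$. The identity $D-J-C^{-1}=C^{-1}F'$ finishes the proof. □

## B.3 Proof of Theorem 3.1.2(a)

It suffices to treat $m=1$. Outside an event of arbitrarily small probability, the quantities
$$\|C\|,\quad\|C^{-1}\|,\quad\langle e^{cQ^2/d}\rangle,\quad\|U\|_F/\sqrt d,\quad\sqrt d\,\|D-J-C^{-1}\|_F$$
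are bounded by a constant. We show that $Kd\ell^8$ observations suffice on this event. Letting the constant grow slowly then proves the theorem.

For any matrix $M$, the moment tensor $\langle x^{\otimes2p}\rangle$, whose squared Frobenius norm is $\langle Q^{2p}\rangle$, gives
$$\langle(x^TMx')^{2p}\rangle\le\|M\|^{2p}\langle Q^{2p}\rangle,\qquad\langle(x^TMx)^{2p}\rangle\le\|M\|_F^{2p}\langle Q^{4p}\rangle^{1/2}. \tag{B.7}$$

Take $M=D-J-C^{-1}$. By (B.7), $x^TMx$ is sub-Gaussian with bounded parameter. Its variance is at most
$$(2\|C\|^2+\|U\|_F)\|M\|_F^2=O(d^{-1/2}).$$
Hence $e^{x^TMx/2}/\langle e^{x^TMx/2}\rangle\to1$ in $L^1(p_J)$. Thus $p_J$ is within $o(1)$ of $p_{J'}$, where $J'=-C^{-1}$. It is enough to simulate a Markov kernel that preserves $p_{J'}$.

Let $\hat C$ be the symmetric part of the average of $y^1(y^2)^T$ over $Kd\ell^7$ observations. By matrix Bernstein, $\|\hat C-C\|=O(\ell^{-3})$ with probability tending to one. Put $T=\hat C^{-1/2}$ and $\Delta=TCT-I$. Then
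$$J'=-\hat C^{-1}+T\Delta(I+\Delta)^{-1}T,$$
which has the form required by Theorem A.2.1.

To implement the multiplier on input $z$, put $z'=Tz$ and use fresh copies of
$$V=y^1(y^2\cdot z'),\qquad\mathrm EV=Cz'.$$
The input $z'$ has the form $M'x+\Gamma^{1/2}G$, with $\|M'\|\le K$ and $\Gamma\preceq K\ell I$. Use (B.7) for the product of the two hidden spins, Hoeffding's inequality for the noise in $y^2$, and Gaussian tails for the remaining term. These show that $|y^2\cdot z'|\le K\ell\sqrt d$ except with probability $d^{-20}$.

Set $V=0$ when this bound fails. Outside a set of inputs of probability $O(d^{-10})$, this changes its mean by $O(d^{-8})$. The truncated vector satisfies
$$|V|\le Kd\ell,\qquad\mathrm EVV^T\preceq Kd\ell^2I.$$
With $Kd\ell^7$ observations, Lemma A.3.1 gives $Cz'+c\ell^{-2}G$ with error $O(d^{-7})$, where $c$ can be made as small as needed. Multiply by $T$, subtract $z$, and complete. This implements one call, and only $O(\ell)$ calls are required. □

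## B.4 Proof of Theorem 3.1.2(b)

Let $\hat x$ be the first output of a conversion. We distinguish it from a noiseless observation by its energy.

Under the law weighted by $Z/\mathrm EZ$, the variable $x^TJx$ is $N(\beta^2(d-1),2\beta^2(d-1))$. By [1], a noiseless observation under the original law therefore satisfies
$$x^TJx=\beta^2d+o_P(d). \tag{B.8}$$

Let $X=(x_1,\dots,x_n)$ be the hidden configurations behind the data. Given $X$, the output $\hat x$ is independent of $J$. The posterior density of $J$ is its Gaussian prior times a log-concave function. Integrating the gradient of this density gives
$$\mathrm E[J\mid X]=\frac{\beta^2}d\Big(\sum_kx_kx_k^T-n\,\mathrm E[C\mid X]\Big).$$
By the Brascamp-Lieb inequality [5], the posterior variance of a linear function of $J$ is at most its prior variance. Since $C\succeq0$,
$$\hat x^TJ\hat x\le\frac{\beta^2}d\sum_k(\hat x\cdot x_k)^2+O_P(\sqrt d). \tag{B.9}$$
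It remains to show that the sum is at most $(1-c)d^2$ with probability tending to one.

Draw $X'$ as an independent copy of $X$ given $J$ and the noisy data. Each posterior $P(x_k\mid J,Y_k)$ is an Ising model with bounded external fields, and $\|J\|\le3$ with probability tending to one.

Fix a configuration and flip its spins independently with probability $s$. Its expected energy, including the fields, falls by at most $Ksd$. The resulting distribution has entropy at least $ds\log(1/s)$. For small fixed $s$, the Gibbs variational principle therefore bounds every posterior atom by $e^{-cd}$. Counting Hamming balls gives
$$\max_k|x_k\cdot x_k'|\le(1-c_0)d \tag{B.10}$$
with probability tending to one, where $c_0>0$ depends only on $\xi$.

Let $O$ be the Gram matrix of $x_1,x_1',\dots,x_n,x_n'$, with its diagonal $2\times2$ blocks removed. We claim that $\|O\|=o_P(d)$. We may condition on $J$ with $\|C\|$ and $\langle e^{cQ^2/d}\rangle$ bounded. The pairs $(x_k,x_k')$ are then iid, with both marginals equal to $p_J$.

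The matrix $O$ is four times the average of its restrictions to $I\times I^c$, over uniformly random subsets $I$ of the pairs. Each restriction has four blocks of the form $X_1X_2^T$, where $X_1,X_2$ are independent and have at most $n$ iid rows from $p_J$.

Outside probability $d^{-10}$, all entries of $X_1X_2^T$ are at most $K\sqrt{d\log d}$ in absolute value, and $\|X_2\|^2\le Kd\log d$ by (A.1). Applying (A.1) to the truncated rows of $X_1X_2^T$, conditionally on $X_2$, gives
$$\|X_1X_2^T\|^2\le Knd\log^2d$$
outside probability $O(d^{-10})$. The norm is always at most $d^2$, so the same bound holds in expectation. Since $n=o(d/\log^2d)$, the claim follows.

Combining it with (B.10), with probability tending to one,
$$\sum_k(\hat x\cdot x_k)^2+\sum_k(\hat x\cdot x_k')^2\le(2-c_0+o(1))d^2.$$
The two sums are iid given $J$, the data and $\hat x$. The probability that both exceed $(1-c_0/3)d^2$ tends to zero. By Jensen's inequality, it is at least the square of the probability that the first one does, so the latter also tends to zero.

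By (B.8) and (B.9), the event $\{x^TJx>\beta^2(1-c_0/6)d\}$ has probability tending to one for a noiseless observation, and to zero for $\hat x$. The error thus tends to one in expectation over $J$, and hence in probability. □
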